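# On the ordered Kohonen algorithm with a finite-range neighborhood function: the smoothness threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordered one-dimensional Kohonen algorithm with a fixed nonincreasing neighborhood function of finite range. The stimuli have a positive density $f$ on $[0,1]$, which need not be log-concave. Suppose that $f'$ is $\alpha$-Hölder. If $1/2<\alpha<1$, then for all but $O(N^{2-2\alpha})$ network sizes $n\le N$ the equilibrium is unique and stable, and the algorithm with decreasing step converges a.s. to it. This order cannot be improved. For $\alpha=1/2$ we construct a density for which uniqueness fails at every large size. For $0<\alpha<1/2$, the number of $n^{-2}$-separated equilibria is at most $\exp(n^{1/2-\alpha+o(1)})$ for almost all $n$, and the exponent is optimal.

*Key words and phrases.* Self-organizing maps, quantization, stochastic algorithms, cooperative systems, Rudin–Shapiro sequence.

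## Introduction

Once its units are ordered, the one-dimensional Kohonen algorithm converges to a deterministic limit, provided that the stimuli density is log-concave. We ask how much of this conclusion survives when the shape assumption is replaced by a smoothness assumption. The obstruction is a resonance between the fine oscillations of the density and the mesh of the network. One density has only a limited amount of oscillation to share among all network sizes. We determine how many sizes it can spoil, and how badly.

**The model.** The units are $1,\dots,n$. The neighborhood function $\sigma$ is even, nonincreasing on $\mathbb N$ and independent of $n$. It satisfies $\sigma(0)=1$ and $\sigma(p)>0=\sigma(p+1)$ for some $p\ge0$. The case $p=0$ is scalar quantization.

The stimuli $\omega^t$ are i.i.d. with a density $f\in C^1[0,1]$, $f>0$. We set $g=\log f$. For $0<\alpha<1$, let $\mathscr D_\alpha$ be the class of such densities with an $\alpha$-Hölder derivative, that is, of smoothness $1+\alpha$.

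**The algorithm.** The initial state $X^0$ lies in $F_n^+=\{0<x_1<\dots<x_n<1\}$. If $i^{t+1}$ is the unit whose weight is closest to $\omega^{t+1}$, then
$$X_j^{t+1}=X_j^t+\varepsilon_{t+1}\,\sigma(i^{t+1}-j)\,(\omega^{t+1}-X_j^t),$$
where $\varepsilon_t\in(0,1)$, $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$. The set $F_n^+$ is absorbing [9].

Let $\tilde x_k=(x_{k-1}+x_k)/2$, with $\tilde x_k=0$ for $k\le1$ and $\tilde x_k=1$ for $k>n$. The cell of unit $k$ is $C_k=[\tilde x_k,\tilde x_{k+1}]$. With $w_m=\sigma(m)-\sigma(m+1)\ge0$, the mean ODE is $\dot x=V(x)$, where
$$V_i(x)=\langle(\omega-x_i)f\rangle_i,\qquad \langle u\rangle_i:=\sum_{m=0}^p w_m\int_{\tilde x_{i-m}}^{\tilde x_{i+m+1}}u(\omega)\,d\omega .$$
An *equilibrium* is a zero of $V$ in the closure $\bar F_n$ of $F_n^+$. It is *stable* if all the eigenvalues of $J=\nabla V$ have negative real part there.

**Earlier work.** After the two-neighbor results of [5, 6], Fort and Pagès [9] proved that every equilibrium is stable for log-concave $f$ and a wide class of functions $\sigma$. Benaïm, Fort and Pagès [3] obtained uniqueness and a.s. convergence, again for log-concave $f$; see also Sadeghi [16] and the survey [7]. For $p=0$, uniqueness under log-concavity is classical [12, 18], and some explicit families outside this class are treated in [10]. Log-concavity remains the hypothesis of recent uniqueness theorems such as [4]. We know of no earlier bound on the number of sizes at which uniqueness can fail.

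**The results.** "Almost all $n$" means a set of natural density one. The threshold is $\alpha=1/2$.

1. If $f\in\mathscr D_\alpha$ with $\alpha>1/2$, the conclusions of [3, 9] hold for all but $O(N^{2-2\alpha})$ sizes $n\le N$ (Theorem 1). This order is optimal (Theorem 3).
2. There is $f\in\mathscr D_{1/2}$ for which they fail at *every* large size (Theorem 4).
3. If $f\in\mathscr D_\alpha$ with $\alpha<1/2$, almost all sizes have at most $\exp(Cn^{1/2-\alpha}\log^2n)$ equilibria that are pairwise $n^{-2}$ apart (Theorem 2). For some such $f$, a set of sizes of positive upper density has at least $\exp(cn^{1/2-\alpha})$ stable ones (Theorem 3). Each of these is a limit of the algorithm with positive probability.

Theorems 2 and 3 also give the trade-off between the number of equilibria and the number of sizes that have so many.

Several ideas are borrowed. Monotonicity and the index argument come from [3, 16]. Our change of variable is the magnification law of Ritter [14]; see also [8]. The examples are inspired by pinning in the Frenkel–Kontorova model [11], by autoresonance, and by barrier constructions of stable layers [1]. They use the Rudin–Shapiro signs [15] and Struwe's monotonicity trick [17].

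Section 1 derives an equation for the phase of an equilibrium. Section 2 proves the upper bounds and Section 3 constructs the examples. The letters $c,C$ denote positive constants whose values may change. Vectors are compared coordinatewise, and distances between them are in the sup norm.

## 1. General results on the equilibria

In Sections 1.2 and 1.3, constants depend only on $\sigma$ and on a bound for $\|g'\|_\infty$.

### 1.1. Monotonicity and the behavior of the algorithm

The function $V_i$ is nondecreasing in each $\tilde x_k$, so $J_{ij}\ge0$ for $i\ne j$. For small $\eta>0$, the map $T=\mathrm{Id}+\eta V$ is therefore order preserving. It sends $\bar F_n$ into itself because $F_n^+$ is absorbing. The flow of the ODE has the same two properties.

Call $[\tilde x_{i-p},\tilde x_{i+p+1}]$ the *window* of unit $i$. Then $V_i$ has the sign of $\langle\omega f\rangle_i/\langle f\rangle_i-x_i$. The barycenter $\langle\omega f\rangle_i/\langle f\rangle_i$ increases when $f$ is multiplied by a positive increasing function.

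**Lemma 1.** (a) *If every equilibrium is stable and lies in $F_n^+$, then there is exactly one, and $X^t$ converges a.s. to it.*

(b) *If the basin of an attractor of the ODE contains an equilibrium $x^*\in F_n^+$, then $X^t$ approaches this attractor with positive probability, from every $X^0\in F_n^+$.*

*Proof.* (a) Every fixed point of $T$ has index $1$, and the indices add up to $1$. So the equilibrium is unique. The solutions starting from $(0,\dots,0)$ and $(1,\dots,1)$ are monotone in time, hence converge to it, and they enclose all other solutions. The Kushner–Clark theorem ([13], or [9, Theorem 1]) now applies.

(b) By [2, Theorem 7.3], it suffices to show that $P(X^t\in U)>0$ for every neighborhood $U$ of $x^*$ and all large $t$. Write the centroid of $C_k(x^*)$ as $(1-\lambda_k)\tilde x_k^*+\lambda_k\tilde x^*_{k+1}$, with $0<\lambda_k<1$. Consider the auxiliary algorithm that draws $k$ with probability $\int_{C_k(x^*)}f$ and presents the stimulus $(1-\lambda_k)\tilde X^t_k+\lambda_k\tilde X^t_{k+1}$.

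Its mean field is affine and vanishes at $x^*$. The matrix of this field is irreducible, with nonnegative off-diagonal entries and nonpositive row sums, the first of which is negative. Hence the auxiliary algorithm converges a.s. to $x^*$. For every large $t$, some list of $t$ stimuli, each interior to its cell, therefore leads into $U$. So do all nearby lists, and $f>0$. ∎

### 1.2. The spacing of the weights

Set $x_0=0$, $x_{n+1}=1$ and, for $0\le i\le n$,
$$\Delta_i=x_{i+1}-x_i,\qquad d_i=n\Delta_i,\qquad e_i=n^{-1}+\rho^{\min(i,n-i)} .$$
Call $x$ *regular* if $c\le d_i\le C$ and $|d_{i+1}-d_i|\le Ce_i$ for all $i$. Here $c$, $C$ and $\rho\in(0,1)$ are those given by Lemma 2. Regular configurations form a convex set, and $\sum e_i=O(1)$.

Call $i$ *inner* if $p+2\le i\le n-p-1$. For inner $i$ there is a conservation law:
$$\Phi_i:=\langle\omega-x_i\rangle_i=\tfrac12\sum_mw_m\big[(\tilde x_{i+m+1}-x_i)^2-(x_i-\tilde x_{i-m})^2\big]=\tfrac12(Q_i-Q_{i-1}).\tag{1}$$
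Here
$$Q_i=\sum_mw_m\sum_{a,b=0}^mc^m_ac^m_b\sum_{s=0}^{a+b}\Delta_{i+a-s}\Delta_{i+b-s},$$
with $c_a^m=1$ for $a<m$ and $c^m_m=1/2$. Indeed, the sum over $s$ telescopes in $Q_i-Q_{i-1}$. We have $Q_i\asymp\max_{|j-i|\le p}\Delta_j^2$. The coefficients of $Q_i$ are nonnegative, and their sum is
$$q=\sum_mw_m(m+\tfrac12)(m^2+m+\tfrac12).$$

**Lemma 2.** *There is $\eta_0>0$ such that, for large $n$, every $x\in\bar F_n$ with $\max_i|V_i(x)|\le\eta_0n^{-3}$ is regular. Moreover, the sequence $\bar d_i=n(Q_i/q)^{1/2}$, continued as a constant at both ends, satisfies*
$$|\bar d_i-\bar d_{i-1}|\le C/n,\qquad |d_i-\bar d_i|\le Ce_i .$$

*Proof. Upper bound.* Let $\ell_i$ be the length of the window of $i$. Set $Q_i^*=Q_i+\eta_0n^{-2}$ and $\ell_i^*=(\ell_i^2+\eta_0n^{-2})^{1/2}$. The constants in this step do not depend on $\eta_0\le1$.

If $\ell_i^2\ge\eta_0n^{-2}$, then $x_i$ is within $C\ell_i/n$ of the barycenter of its window. It is thus at distance at least $c\ell_i$ from both ends of the window. In all cases, therefore,
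$$Q_i^*\asymp(\ell_i^*)^2\asymp Q^*_{i-1}\qquad(p+1\le i\le n-p),$$
whenever the terms are defined. For inner $i$, (1) gives
$$|Q_i-Q_{i-1}|\le C(\ell_i^3+\eta_0n^{-3})\le CQ_i^*(\ell_i+1/n).$$
Since $\sum\ell_i\le2p+1$, the total variation of $\log Q_i^*$ is bounded. The windows $p+1,\dots,n-p$ cover $[0,1]$, so $\ell_i^*\asymp1/n$ for them. For small $\eta_0$ this yields $d_i\le C$, $Q_i\asymp n^{-2}$, $\Phi_i=O(n^{-3})$ and $|\bar d_i-\bar d_{i-1}|\le C/n$.

*Lower bound.* For $1\le i<n$,
$$V_{i+1}-V_i=\sum_mw_m\int_{C_{i-m}\cup C_{i+m+1}}|\omega-\tilde x_{i+1}|f\,d\omega-\frac{\Delta_i}2\big(\langle f\rangle_i+\langle f\rangle_{i+1}\big).$$
Keeping only $m=p$, we get $d_i\ge cd_j^2-C/n$ whenever $1\le j<n$ and $|j-i|\in\{p,p+1\}$. Since $Q_k\asymp n^{-2}$, a bounded number of such steps joins any $i$ to some $j$ with $d_j\ge c$. Hence $d_i\ge c$. For $d_0$ and $d_n$, use the fact that $x_1$ and $x_n$ are close to the barycenters of their windows.

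*Regularity.* The quantity $\Phi_i$ is a fixed translation-invariant polynomial in $x_{i-p-1},\dots,x_{i+p+1}$. Apply the mean value theorem to $\Phi_{i+1}-\Phi_i=O(n^{-3})$. This gives
$$\sum_jP_{ij}(d_j-d_i)=O(1/n),$$
where $P$ is a Markov kernel of range $p+1$, and $P_{ij}\ge c$ if $j\ne i$ and $|j-i|\in\{p,p+1\}$.

By the definition of $\bar d_i$, there are $j_\pm$ within distance $p$ of $i$ with $d_{j_-}\le\bar d_i\le d_{j_+}$. The chain started at $i$ hits a prescribed one of them within $2p$ steps with probability at least $c$. Stop it at that time, or after $2p$ steps. Except for boundedly many $i$ near the ends, we obtain
$$|d_i-\bar d_i|\le(1-c)\max_{|j-i|\le2p(p+1)}|d_j-\bar d_j|+C/n .$$
Iteration gives $|d_i-\bar d_i|\le Ce_i$. ∎

### 1.3. The phase equation

Set
$$\Lambda(t)=\tfrac12\sum_mw_m\big((m+\tfrac12)^2-t^2\big)_+,\qquad\gamma=\frac1q\int\Lambda,\qquad B(t)=\frac1q\sum_{i\in\mathbb Z}\Lambda(t-i)-\gamma .$$
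On $[-\frac12,\frac12]$, $B$ is a positive multiple of $\frac1{12}-t^2$. Thus, for some $\beta>0$,
$$B(t)=\beta\sum_{j\ge1}(-1)^{j+1}j^{-2}\cos2\pi jt .$$

We work in the variable
$$y=\varphi(\omega)=\int_0^\omega f^\gamma\Big/\int_0^1f^\gamma ,$$
and put $G=g\circ\varphi^{-1}$. Since $(\varphi^{-1})'$ is proportional to $e^{-\gamma G}$, every continuous function on $[0,1]$ equals $G'$ for exactly one density. That density lies in $\mathscr D_\alpha$ if and only if $G'$ is $\alpha$-Hölder.

Let $x$ be regular. Extend $t\mapsto x_t$ to $[0,n+1]$ by affine interpolation, and set $y_t=\varphi(x_t)$. Let $\Theta$ be the inverse of $t\mapsto y_t$. The *phase* of $x$ is
$$\theta(y)=\Theta(y)-ny .$$
We have $\Theta'\asymp n$, $\theta(0)=0$ and $\theta(1)=1$. Write $e(y)=e_i$ on $(y_i,y_{i+1})$, so that $\int ne=O(1)$.

For inner $i$ and continuous $A$, define $L_i[A]=-\int\Lambda'(t-i)A(y_t)\,dt$. The substitution $\omega=x_t$ gives
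$$\big\langle(\omega-x_i)(A\circ\varphi-A(y_i))\big\rangle_i=\Delta_i^2\big(L_i[A]+O(e_i\operatorname{osc}A)\big),\tag{2}$$
where the oscillation is taken over the window. In particular,
$$V_i/f(x_i)=\Phi_i+\Delta_i^2\big(L_i[G]+O(e_i/n)\big).\tag{3}$$
For $r\ge1$ set $a_{\pm r}=\frac12[w_{r-1}(r-\frac12)+w_r(r+\frac12)]$. Factoring the differences of squares in (1), we get
$$\Phi_i=\Delta_i\sum_{r\ne0}a_r(x_{i+r}-x_i)+O(e_i^2/n^2),\qquad\sum_ra_rr^2=2q.\tag{4}$$

**Lemma 3.** (a) *Let $x$ be as in Lemma 2, and set $\pi_i=V_i(x)/(qf(x_i)\Delta_i^2)$. Then*
$$\log\Theta'(y)=\mathrm{const}+\int_0^yB(\Theta)G'-\sum_{i\text{ inner},\ y_i<y}\pi_i+O(e(y)).\tag{5}$$

(b) *If $x$ is regular and $\log\Theta'=\mathrm{const}+Z/n+O(e)$ with $Z=O(n)$, then*
$$|\theta'|\le C(|Z|+\|Z\|_1+ne).\tag{6}$$

(c) *If $x$ is regular and $A\in C^2[0,1]$, then*
$$\Big|n\int_0^yB(\Theta)A\Big|\le C\big(\|A\|_\infty+\|A\|_{C^2}/n\big).$$

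*Proof.* (a) By (1), (3) and Lemma 2,
$$\log\bar d_i-\log\bar d_{i-1}=\pi_i-L_i[G]/q+O(e_i/n).$$
Since $L_i[G]=\int\Lambda(\Theta-i)G'\,dy$, the sum of $L_i[G]/q$ over inner $i$ with $y_i<y$ is $\int_0^y(\gamma+B(\Theta))G'+O(1/n)$. Finally, $\log\Theta'=\mathrm{const}-\log d_i-\gamma G$ on $(y_i,y_{i+1})$.

(b) We have $|\Theta'-a|\le C(|Z|+ne)$ for some constant $a$. Integration gives $|a-n|\le C(\|Z\|_1+1)$.

(c) On $[i,i+1]$, the function $A(y_t)\,dy_t/dt$ is affine in $t$ up to $O(n^{-2}\|A\|_\infty+n^{-3}\|A\|_{C^2})$. On that interval $B$ is orthogonal to affine functions. ∎

## 2. Upper bounds for most network sizes

**Theorem 1.** *Let $f\in\mathscr D_\alpha$ with $1/2<\alpha<1$. For all but $O(N^{2-2\alpha})$ sizes $n\le N$, there is a unique equilibrium, it is stable, and $X^t$ converges a.s. to it from every $X^0\in F_n^+$.*

Let $\mathscr N_n$ be the largest number of equilibria at mutual distances at least $n^{-2}$.

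**Theorem 2.** *Let $f\in\mathscr D_\alpha$ with $0<\alpha<1$. There is $C$ such that, for large $N$ and all $K\ge\log N$,*
$$\#\{n\in[N,2N]:\ \log\mathscr N_n>CK\log N\}\le CN^{2-2\alpha}K^{-2}.$$

For $\alpha<1/2$, the choice $K=N^{1/2-\alpha}\log N$ gives the bound announced in the Introduction.

In this section constants depend on $f$ and $\sigma$. We first show that few sizes can resonate with $f$.

### 2.1. Nonresonant sizes

Fix $K\ge1$ and put $\Psi=g'\circ\varphi^{-1}$. For a regular $x$ and $\chi\in H_0^1(0,1)$, write
$$\chi^\sharp=|\chi'|+(K^2+|\theta'|)|\chi| .$$

**Lemma 4.** *Let $f\in\mathscr D_\alpha$. There are functions $W_n\ge0$, $N\le n\le2N$, such that for every regular $x$ of size $n$ and every $\chi\in H^1_0(0,1)$,*
$$\Big|n\int\chi B(\Theta)G'\Big|\le C\int|\chi'|+\int W_n\chi^\sharp,\tag{7}$$
$$\Big|\sum_{i\text{ inner}}\chi(y_i)L_i[\Psi]+\gamma q\int\chi'\Psi\Big|\le\int W_n\chi^\sharp.\tag{8}$$
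*For every $\eta>0$ and $N\ge N(\eta)$, uniformly in $K$,*
$$\#\{n:\|W_n\|_2>\eta\}\le C\eta^{-2}N^{2-2\alpha}K^{-2}.\tag{9}$$

*Proof.* Let $A$ be $G'$ or $\Psi$, extended to a compactly supported $\alpha$-Hölder function on $\mathbb R$. Then $\int_{|\xi|\ge R}|\hat A|^2\le CR^{-2\alpha}$. Mollify at scale $N^{-1/3}$ to write $A=A_0+A_1$, with
$$\|A_0'\|_\infty\le CN^{1/3},\quad\|A_0''\|_\infty\le CN^{2/3},\quad\|A_1\|_\infty\le CN^{-\alpha/3},\quad|\hat A_1|\le2|\hat A| .$$
For $j\ne0$ let
$$U_j(y)=\int_{-\infty}^ye^{-|j|K^2(y-s)}e^{2\pi\mathrm ijns}A_1(s)\,ds .$$
Define $W_n$ as the sum, over the two choices of $A$, of
$$C\Big(N^{-\alpha/3}+n\sum_{0<|j|\le N^4}|U_j|\Big).$$

Since $e^{2\pi\mathrm ijny}A_1=U_j'+|j|K^2U_j$, integration by parts gives
$$\Big|\int\chi e^{2\pi\mathrm ij\Theta}A_1\Big|\le C|j|\int|U_j|\chi^\sharp .$$
Let $b$ be $B$ or $B'$. It has mean zero and Fourier coefficients $O(1/|j|)$, and its frequencies beyond $N^4$ have $L^2$ norm $O(N^{-2})$. Hence $|n\int\chi\, b(\Theta)A_1|$ is bounded as required by $\int W_n\chi^\sharp$. With Lemma 3(c) for $A_0$, this proves (7).

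For (8), regularity gives $L_i[A_0]=\gamma q\int_{y_i}^{y_{i+1}}A_0'+O(N^{-1/3}e_i)$. Therefore
$$\sum\chi(y_i)L_i[A_0]=-\gamma q\int\chi'A+O\Big(N^{-\alpha/3}\int|\chi'|\Big).$$
In the terms with $A_1$, replace $\chi(y_i)$ by $\chi(y_t)$ under the integral sign. This gives
$$\sum\chi(y_i)L_i[A_1]=-q\int\chi B'(\Theta)A_1\,(n+\theta')+O\Big(N^{-\alpha/3}\int|\chi'|\Big),$$
and (8) follows if the constant in $W_n$ is large enough.

By Plancherel's theorem,
$$\|U_j\|_2^2=\int\frac{|\hat A_1(\xi)|^2}{j^2K^4+4\pi^2(\xi+jn)^2}\,d\xi .$$
The range $|\xi|\le|j|N/2$ contributes at most $CN^{-2\alpha/3}(jN)^{-2}$. Call the remaining contribution $s_{j,n}^2$. Summing under the integral sign gives
$$\sum_ns_{j,n}^2\le Cj^{-2}K^{-2}(|j|N)^{-2\alpha}.$$
Thus $\|W_n\|_2\le CN^{-\alpha/3}\log N+CN\sum_js_{j,n}$. By Minkowski's inequality, the last term has $\ell^2$ norm in $n$ at most $CN^{1-\alpha}/K$. This proves (9). ∎

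**Lemma 5.** *There is $\eta_1>0$ such that, if $n$ is large and $\|W_n\|_2\le\eta_1$, every equilibrium satisfies*
$$|\theta'|\le C(|Z|+K^2+ne),\qquad\|Z\|_2\le CK^2,\qquad\|\theta\|_\infty\le CK^2 .$$
*Here $Z$ is the primitive of $nB(\Theta)G'$ with mean zero. Moreover, $\|\chi^\sharp\|_2\le CK^2\|\chi'\|_2$ for $\chi\in H_0^1(0,1)$.*

*Proof.* By (5), inequality (6) holds with this $Z$. Since $|\chi(y)|^2\le\min(y,1-y)\|\chi'\|_2^2$, we have $\|ne\chi\|_2\le C\|\chi'\|_2$. Hence
$$\|\chi^\sharp\|_2\le C(K^2+\|Z\|_2)\|\chi'\|_2 .$$
Taking $\chi'=Z$ in (7) gives $\|Z\|_2\le C+C\eta_1(K^2+\|Z\|_2)$. All the assertions follow when $C\eta_1\le1/2$. ∎

### 2.2. Proof of Theorem 1

Differentiate $V_i$ along translations and dilations of $x$. For inner $i$, this gives
$$\sum_jJ_{ij}=\langle(\omega-x_i)f'\rangle_i,\qquad\sum_jJ_{ij}x_j=2V_i+\langle(\omega-x_i)\omega f'\rangle_i.\tag{10}$$
For $i\le p+1$ the second identity still holds, and the first holds with $\le$.

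For regular $x$ and inner $i$, differentiation and (2) now yield
$$\frac{(Ju)_i}{f(x_i)\Delta_i}=\sum_{0<|r|\le p+1}(a_r+\tilde a_{ir})(u_{i+r}-u_i)+\big(\Delta_iL_i[\Psi]+v_i\big)u_i.\tag{11}$$
Here $\tilde a_{ir}=O(e_i)$ and $v_i=g'(x_i)V_i/(f(x_i)\Delta_i)+o(e_i/n)$. In general $v_i=O(e_i/n)$, and at an equilibrium $v_i=o(e_i/n)$.

Take $K=1$. By (9), Lemma 1(a) and summation over dyadic $N$, it suffices to rule out a sequence of sizes $n\to\infty$ with $\|W_n\|_2\to0$, each having an equilibrium $x$ that is not stable. Suppose that there is one. The Perron–Frobenius theorem provides $u\ge0$ with $Ju\ge0$ and $\max u_i=1$.

*Step 1: the ends.* Let $l=\lfloor\sqrt n\rfloor$. For $i\le l$, (10) and $V_i=0$ give $\sum_jJ_{ij}\le o(n^{-2})$ and $\sum_jJ_{ij}x_j=o(n^{-5/2})$. Therefore
$$\sum_jJ_{ij}x_j^2=\sum_jJ_{ij}(x_j-x_i)^2+2x_i\sum_jJ_{ij}x_j-x_i^2\sum_jJ_{ij}\ge cn^{-3}.$$
The vector $z_j=x_j-x_j^2/(2x_{l+p+1})$ thus satisfies $(Jz)_i<0$ for $i\le l$. A positive maximum of $u_j/z_j$ over $j\le l+p+1$ cannot be attained at any $j\le l$. Arguing likewise at the other end, we get
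$$u_i\le Cn^{-1/2}\min(i,n+1-i).\tag{12}$$

*Step 2: compactness.* Extend $u$ by zero and set $\|u\|_*^2=n\sum(u_{i+1}-u_i)^2$. Multiply (11) by $nu_i$ and sum over inner $i$. The result is nonnegative, and we bound its terms as follows.

- The terms in $a_r$ give at most $-c\|u\|_*^2+C$. Indeed, the steps $r$ with $a_r>0$ generate $\mathbb Z$, and (12) bounds the end terms.
- The terms in $\tilde a_{ir}$ give at most $C(n\sum e_i^2u_i^2)^{1/2}\|u\|_*\le C\|u\|_*$.
- The remaining terms give $\sum\bar d_iu_i^2L_i[\Psi]+o(1)$. By (8) and Lemma 5, with $\chi$ interpolating $\bar d_iu_i^2$ at the points $y_i$, this is at most $C(1+\|u\|_*)$.

Hence $\|u\|_*\le C$. Also $y_i=i/n+O(1/n)$ by Lemma 5. Along a subsequence, the interpolants of $u$ converge uniformly, and weakly in $H_0^1$, to a function $u\ge0$ with maximum $1$.

*Step 3: the coefficients.* The function $Z$ is $Cn$-Lipschitz and bounded in $L^2$, so $Z=o(n)$. Let $i/n\to y\in(0,1)$. By Lemma 5, $d_i\to d(y)$, where $d=(\varphi^{-1})'$. Note that $d'=-\gamma G'd$ and $\Psi d=G'$.

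By regularity, $n^2(x_{i+j}-x_i-j\Delta_i)$ has subsequential limits $(z_j)_{j\in\mathbb Z}$ with bounded second differences. By (3) and (4), any such limit satisfies
$$\sum_ra_r(z_{j+r}-z_j)=qd'(y)\qquad(j\in\mathbb Z).$$
Its second differences are bounded and harmonic for an irreducible random walk on $\mathbb Z$. They are therefore constant, equal to $d'(y)$. Thus $n(d_{i+1}-d_i)\to d'(y)$.

Each $\tilde a_{ir}$ is a polynomial in the nearby ratios $\Delta_j/\Delta_i$ and $f(\tilde x_k)/f(x_i)$, and it vanishes when they all equal $1$. So $n\tilde a_{ir}$ tends to a limit $b_r(y)$, boundedly on compact subsets of $(0,1)$. By (10),
$$\sum_r(a_r+\tilde a_{ir})(x_{i+r}-x_i)=\gamma q\Delta_i^2g'(x_i)+o(n^{-2}).$$
In the limit, $qd'+d\sum_rrb_r=\gamma qG'd$, that is, $\sum_rrb_r=2\gamma qG'$.

*Step 4: the limit.* Let $\chi\ge0$ be smooth with compact support in $(0,1)$. Multiply (11) by $n\chi(i/n)$ and sum. Step 3 and (8), whose right side now tends to zero, give
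$$-\int\chi'u'+2\gamma\int\chi G'u'-\gamma\int(\chi u d)'\,\Psi\ge0 .$$
The left side equals $-\int(e^{-\gamma G}\chi)'(e^{\gamma G}u)'$. Hence $e^{\gamma G}u$ is convex. It is nonnegative and vanishes at $0$ and $1$, so $u=0$. This is a contradiction. ∎

### 2.3. Proof of Theorem 2

By (9), it suffices to bound $\mathscr N_n$ when $\|W_n\|_2\le\eta_1$. We show that $O(K)$ coordinates nearly determine an equilibrium. Let $\eta>0$ be a small constant, chosen below.

To an equilibrium $x$ attach the measure $\mu_x=W_n(K^2+|Z_x|)\,dy$, where $Z_x$ is the function of Lemma 5. Its mass is at most $CK^2$. Cut $[0,1]$ into $O(K/\eta)$ intervals, each of length at most $\eta/K$ and of $\mu_x$-mass at most $\eta K$. For each cutting point, mark the indices $i,i+1$ of an interval $[y_i,y_{i+1}]$ containing it.

Let $S$ consist of the indices within $p+2$ of a mark or within $C\log n$ of an end. Choose $C$ so that $e_i=O(1/n)$ outside $S$. The *code* of $x$ consists of its marks and the integers $\lfloor n^5x_i\rfloor$, $i\in S$. There are at most $\exp(C_\eta K\log N)$ codes. It remains to show that two equilibria $x,x'$ with the same code are at distance less than $n^{-2}$.

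For $\lambda\in[0,1]$, the configuration $x^\lambda=\lambda x+(1-\lambda)x'$ is regular. Lemma 5 gives $\|x-x'\|\le CK^2/n$. Away from the ends it also gives
$$n|d_i\varphi'(x_i)-1|\le C(|Z_x(y_i)|+K^2),$$
and likewise for $x'$. Now $\varphi'$ is Lipschitz, and $Z_x,Z_{x'}$ are $Cn$-Lipschitz. So, away from the ends, the phase of $x^\lambda$ satisfies
$$|\theta_\lambda'|\le C(K^2+|Z_x|+|Z_{x'}|).\tag{13}$$

Let $I$ be a maximal run of indices outside $S$, and put $u=(x-x')\mathbf 1_I$. Since $|I|\le Cn\eta/K$, we have $\|u\|_\infty^2\le C(\eta/K)\|u\|_*^2$. Let $\chi$ interpolate $f(x_i^\lambda)(d_i^\lambda)^2u_i^2$ at the points $y^\lambda_i$. Then
$$\|\chi\|_\infty\le C(\eta/K)\|u\|_*^2,\qquad\|\chi'\|_2\le C\sqrt\eta\,\|u\|_*^2 .$$
The support of $\chi$ lies between two consecutive marked points of $x$, and also of $x'$. Its mass under $\mu_x+\mu_{x'}$ is therefore at most $2\eta K$. By (8) and (13), applied to $x^\lambda$,
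$$\Big|\sum\chi(y_i^\lambda)L_i[\Psi]\Big|\le C\sqrt\eta\,\|u\|_*^2 .$$
The weights $f(x_i^\lambda)d_i^\lambda$ have increments $O(1/n)$ near $I$. Summation by parts in (11) thus gives
$$n^2\sum_iu_i\,(J(x^\lambda)u)_i\le(-c+C\sqrt\eta)\|u\|_*^2 .$$

Fix $\eta$ so that $C\sqrt\eta\le c/2$, and integrate over $\lambda$. The matrix $\bar J=\int_0^1J(x^\lambda)\,d\lambda$ annihilates $x-x'$, and $|x_i-x_i'|\le n^{-5}$ on $S$. Hence $(\bar Ju)_i=O(n^{-6})$ on $I$. It follows that $\|u\|_*^2\le Cn^{-3}\|u\|_\infty$, so $\|u\|_\infty\le Cn^{-3}$. ∎

## 3. Two examples

Let $r_m=\pm1$ be the Rudin–Shapiro sequence [15]. It satisfies
$$\sup_t\Big|\sum_{a<m\le b}r_me^{\mathrm imt}\Big|\le C\sqrt{b-a}.\tag{14}$$
Indeed, a dyadic block of length $2^k$ gives a polynomial bounded by $2^{(k+1)/2}$, and an interval splits into at most two dyadic blocks of each length.

In both examples we prescribe $G'$, with $\|G'\|_\infty\le1$. The constants of Section 1 then depend only on $\sigma$.

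### 3.1. Many stable equilibria at many sizes

**Theorem 3.** *Let $0<\alpha<1$ and $\max(0,\frac12-\alpha)\le\kappa\le\frac12(1-\alpha)$. There are $f\in\mathscr D_\alpha$ and $c>0$ with the following property. For infinitely many $N$, at least $cN^{2-2\alpha-2\kappa}$ sizes $n\in[N,2N]$ have more than $\exp(cN^\kappa)$ stable equilibria at mutual distances at least $n^{-2}$. From every $X^0\in F_n^+$, each of them is the limit of $X^t$ with positive probability.*

The case $\kappa=0$ shows that Theorem 1 is optimal. The cases $\kappa>0$ show that Theorem 2 is optimal for $K=N^\kappa$, up to its factor $\log N$.

The density will be a superposition of waves with a common envelope. Each wave pins the networks of about $K^2$ sizes in exponentially many ways, where $K\asymp N^\kappa$. The signs $r_m$ keep the superposition small.

*Proof.* Steps 1–5 describe one stage of an induction. We start from a smooth $A_0$ with $\|A_0\|_\infty\le1/2$, and take $N$ large depending on $A_0$. Set
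$$K=K_0\lceil N^\kappa\rceil,\qquad M=\lceil c_0N^{2-2\alpha-4\kappa}\rceil,\qquad\nu_m=N+DK^2m\quad(1\le m\le M).$$
The large integers $D$ and $K_0\in4\mathbb N$ are fixed in Step 4 and depend only on $\sigma$. Then $c_0$ is taken so small that $\nu_M\le3N/2$ for large $N$. The range of $\kappa$ allows this, and also gives $K^2=o(N)$ and $K^2\sqrt M=O(N^{1-\alpha})$.

*Step 1: the envelope and the barriers.* A *word* is a sequence $l_k\in\{0,1\}$, $k\in\mathbb Z$, that vanishes unless $K/4+1<k<3K/4-1$. There are $2^{K/2-3}$ words. Let $P(z)$ be the average over $[z-\frac1{40},z+\frac1{40}]$ of the affine interpolation of the word.

On $[K/4,3K/4]$, let $\Gamma$ be the same moving average of $\frac14+\frac12\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part. Note that $\Gamma'=0$ at the integers. Continue $\Gamma$ to $[0,K]$ as a $C^1$ function by the equation
$$\Gamma''=E_0\sin^2(2\pi\Gamma)-1,$$
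where $E_0$ is a large absolute constant. The first integral of this equation gives $(\Gamma')^2\asymp\Gamma-\Gamma(K/4)$ on the two outer intervals. Hence, for an absolute $c_1>0$,
$$\Gamma\ge\tfrac14,\qquad|\Gamma'|\le CK,\qquad\Gamma(0)=\Gamma(K)\ge c_1K^2 .$$

Let $b:[0,K]\to[0,1]$ be $40$-Lipschitz. Take $b=1$ on the outer intervals and within $\frac1{40}$ of the integers. Take $b=0$ at the points of $[K/4,3K/4]$ at distance at least $\frac1{20}$ from the integers. Put
$$E=E_0\,b\sin2\pi\Gamma,\qquad\psi_\pm=P\pm\Gamma .$$
The envelope $E$ does not depend on the word. We have $|E|+|\psi_\pm''|\le C$, $|E'|\le CK$ and, almost everywhere,
$$E\sin2\pi\psi_+\ge\psi_+''+1,\qquad E\sin2\pi\psi_-\le\psi_-''-1.\tag{15}$$

On the outer intervals, (15) is the equation for $\Gamma$. On the middle interval, $\sin2\pi\Gamma\ge\frac12$ and $\pm\sin2\pi\psi_\pm\ge\frac12$ wherever $b>0$. Also $\psi_\pm''=\mp1$ there, except within $\frac1{40}$ of an integer, where a large $E_0$ suffices.

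Define $f$ by $G'=A_0+A_1$, where
$$A_1(y)=-\frac{2K^2}\beta E(Ky)\sum_{m=1}^M\frac{r_m}{\nu_m}\sin2\pi\nu_my .$$
By (14) and Abel summation,
$$\|A_1\|_\infty=O(N^{-\alpha}),\qquad\|A_1'\|_\infty=O(N^{1-\alpha}).\tag{16}$$

*Step 2: only one wave acts.* Fix $m$, write $\nu=\nu_m$, and let $|n-\nu|\le c_1K^2/4$. As $m$ varies, this accounts for at least $cMK^2\ge c'N^{2-2\alpha-2\kappa}$ sizes in $[N,2N]$. Let $s=0$ if $r_m=1$, and $s=\frac12$ otherwise. For a regular $x$, write $\Theta(y)=\nu y+s+\psi(y)$. We claim that, for every interval $I$,
$$\Big|\nu\int_IB(\Theta)G'-K^2\int_IE(Ky)\sin2\pi\psi\,dy\Big|\le C+\frac CD\int_I(K^2+|\psi'|),\tag{17}$$
where $C$ depends only on $\sigma$.

The contribution of $A_0$ is bounded by Lemma 3(c). Expand $B$ and the sines in $A_1$ into exponentials. The terms with $j\nu\pm\nu_k=0$ have $|j|=1$ and $k=m$, and they give exactly the second integral on the left. For each $j$ and each sign, integrate the other terms by parts, using the primitive
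$$\sum_k\frac{r_k\,e^{2\pi\mathrm i(j\nu\pm\nu_k)y}}{2\pi\mathrm i\,\nu_k\,(j\nu\pm\nu_k)} .$$

When the frequencies are $\pm(\nu-\nu_k)$, (14) and Abel summation on either side of $m$ bound this primitive by $C/(NDK^2)$. In all other cases $|j\nu\pm\nu_k|\ge|j|N/4$, and the bound is $C\sqrt M/(|j|N^2)$. After multiplication by the coefficient $C\nu K^2j^{-2}$, these bounds become $C/D$ and $O(N^{-\alpha}|j|^{-3})$. The remaining factor $E(Ky)e^{2\pi\mathrm ij\psi}$ has derivative at most $C(K^2+|j||\psi'|)$. This proves (17).

*Step 3: an obstacle problem.* Fix a word and set $\Theta_\pm(y)=\nu y+s+\psi_\pm(Ky)$. These functions are increasing. Define $\underline x_i$ and $\overline x_i$ by
$$\Theta_+(\varphi(\underline x_i))=i,\qquad\Theta_-(\varphi(\overline x_i))=i,$$
taking the value $0$ or $1$ when $i$ is below or above the range. Then $\underline x\le\overline x$. We claim that, for all $i$,
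$$V_i(\underline x)\ge-o(n^{-3}),\qquad V_i(\overline x)\le o(n^{-3}).\tag{18}$$

Continue $G'$ and $\Theta_+'$ as constants slightly beyond $[0,1]$. Let $\hat x$ be the sequence defined like $\underline x$ but without truncation, with true midpoints as cell boundaries. The second differences of $\hat y_j=\varphi(\hat x_j)$ are $O(K^2/n^3)$, and $G'$ has oscillation $o(1)$ on each window. So the second differences of $\hat x$ near $i$ are
$$-\gamma G'(\hat y_i)(\hat y_{i+1}-\hat y_i)\hat\Delta_i+o(n^{-2}).$$
By (3) and (4), $V_i(\hat x)=o(n^{-3})$.

Since $\Theta_+(0)\ge1$ and $\Theta_+(1)\ge n+p+1$, passing from $\hat x$ to $\underline x$ moves cell boundaries only to the right. This proves the first inequality when $\underline x_i>0$. It is obvious when $\underline x_i=0$. The second inequality is symmetric.

For $0\le\tau\le n^{-10}$, let $V^\tau$ and $T^\tau$ correspond to the density $f^\tau\propto fe^{\tau\omega}$. By Tarski's theorem, the order-preserving map $x\mapsto(T^\tau x\vee\underline x)\wedge\overline x$ has a least fixed point $x=x(\tau)$ in $\bar F_n\cap[\underline x,\overline x]$. This is the least point of that set at which, for each $i$, either $V_i^\tau\le0$ or $x_i=\overline x_i$. Since barycenters increase with $\tau$, the map $\tau\mapsto x(\tau)$ is nondecreasing.

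If $V_i^\tau(x)<0$, then $x_i=\underline x_i$, so $V_i^\tau(x)\ge V_i^\tau(\underline x)$. The symmetric statement holds if $V_i^\tau(x)>0$. By (18), $\max_i|V_i(x)|=o(n^{-3})$. Thus $x$ is regular and satisfies (5).

*Step 4: the obstacles are not touched.* Call $y_i$ a *contact* if $x_i$ equals $\underline x_i$ or $\overline x_i$. By symmetry we discuss contacts $y_*$ with $\underline x$.

The function $v=\Theta_+-\Theta$ vanishes at $y_*$ and is nonnegative at every $y_i$. So $v\ge-o(1)$ everywhere, and regularity shows that both one-sided derivatives of $v$ at $y_*$ are $O(ne(y_*))$. Between contacts, $\pi_i=O(n^{-8})$. Combine (5), (17), the bound $|\psi'|\le|v'|+CK^2$ and Gronwall's lemma. On either side of $y_*$, up to the next contact, we obtain
$$|v'(y)|\le C\big(ne(y_*)+ne(y)+K^2|y-y_*|\big).\tag{19}$$

Put $\delta=\eta/K$, with $\eta>0$ small. If the leftmost contact were in $[0,2\delta]$, (19) would give $v(0)\le C$. But $v(0)$ and $v(1)$ are at least $c_1K^2/2$. So, for large $K_0$, all contacts lie in $[2\delta,1-2\delta]$.

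On $I=[y_*-\delta,y_*+\delta]$ we then have $ne\le2$. Applying (19) from one contact to the next gives
$$|v'|\le C(1+K^2\delta),\qquad|v|\le C(\eta/K+\eta^2)<\tfrac12\qquad\text{on }I.$$
In particular $I$ contains no contact with $\overline x$, since $v=2\Gamma\ge\frac12$ at such a point. Hence $\pi_i\le O(n^{-8})$ for $y_i\in I$. Also $\Theta'=\nu(1+o(1))$ on $I$.

Fix $\eta$ small and $D$ large. Then (5), (17) and (15) yield, for $y<y'$ in $I$,
$$v'(y')-v'(y)\le-\tfrac12K^2(y'-y)+C+o(K^2\delta).$$
Take $y=y_*-r$ and $y'=y_*+r$, and integrate over $0\le r\le\delta$:
$$v(y_*+\delta)+v(y_*-\delta)\le-\tfrac12\eta^2+C\eta/K+o(1).$$
For large $K_0$ this contradicts $v\ge-o(1)$. Hence there is no contact, and $V^\tau(x(\tau))=0$.

If two words differ at $k$, the corresponding values of $\Theta(k/K)$ differ by at least $1/4$. The two equilibria are then at distance at least $c/n$.

*Step 5: stability.* There are finitely many sizes and words. Choose an arbitrarily small $\tau>0$ at which all the monotone maps $x(\tau)$ are differentiable. Differentiating $V^\tau(x(\tau))=0$ gives
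$$\big(\nabla V^\tau\,x'(\tau)\big)_i=-\langle(\omega-x_i)^2f^\tau\rangle_i<0,\qquad x'(\tau)\ge0 .$$
Pair this with a nonnegative left eigenvector for the eigenvalue of largest real part. That eigenvalue must be negative, so all these equilibria are stable for $f^\tau$.

*Step 6: iteration.* Stable equilibria in $F_n^+$ persist under small uniform changes of the density. Let $A$ be a fine mollification of the function $G'$ associated with $f^\tau$. For small $\tau$, the difference $A-A_0$ satisfies (16), with constants independent of $A_0$.

Start with $A_0=0$ and repeat the construction, each time replacing $A_0$ by $A$. Let the successive values of $N$ at least double, and let them grow so fast that all the earlier equilibria persist in the limit. By (16), the increments form a series with an $\alpha$-Hölder sum. The limit density has the required equilibria, and Lemma 1(b) gives the last assertion. ∎

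### 3.2. A density that is exceptional at every large size

**Theorem 4.** *There is $f\in\mathscr D_{1/2}$ such that every sufficiently large size $n$ has at least two equilibria, and some equilibrium that is not stable. Moreover, there are two disjoint compact subsets of $\bar F_n$, each of which eventually contains $X^t$ with positive probability, from every $X^0\in F_n^+$.*

*Proof. Step 1: a function that resonates at every frequency.* For a large integer $m_0$, let
$$A(z)=(1-|z|)_+\operatorname{Re}\sum_{m\ge m_0}\frac{r_m\mathrm i^m}m\,e^{2\pi\mathrm imz}.$$
By (14), the $k$th dyadic block of the series is $O(2^{-k/2})$ and has derivative $O(2^{k/2})$. Thus $A$ is $\frac12$-Hölder and $\|A\|_\infty\le Cm_0^{-1/2}$.

The Fourier transform of $(1-|z|)_+$ is $h(s)=(\sin\pi s/\pi s)^2$. It follows that $|\hat A(\xi)|\le C/(1+|\xi|)$, uniformly in $m_0$, and that
$$2\xi\hat A(\xi)=\sum_{m\ge m_0}r_m\mathrm i^mh(\xi-m)+o(1)\qquad(\xi\to+\infty).$$
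The even terms are real and the odd terms are imaginary. For $|s|\le\frac12$,
$$\sum_{l\in\mathbb Z}h(s+2l)=\cos^2\frac{\pi s}2,\qquad h(s)\ge\frac8{\pi^2}\cos^2\frac{\pi s}2 .$$
So the term nearest to $\xi$ exceeds the sum of the others of its parity by at least $(16/\pi^2-1)/2$. Therefore
$$\liminf_{|\xi|\to\infty}|\xi\hat A(\xi)|>\tfrac18.\tag{20}$$
The upper bound on $\hat A$, Plancherel's theorem and the Cauchy–Schwarz inequality also give
$$\Big|\int\chi Ae^{2\pi\mathrm i\xi z}dz\Big|\le\frac C{|\xi|}\|\chi\|_{H^1(-1,1)}.\tag{21}$$

Let $M$ be a large constant, and put $\delta=M^{-3}$ and $z=(y-\frac12)/\delta$. Define $f$ by $G'(y)=MA(z)$, with $m_0$ so large that $\|G'\|_\infty\le1$. Then $f\in\mathscr D_{1/2}$. Below, constants are independent of $M$, and $n$ is large depending on $M$ and $m_0$. The function
$$P_n(\vartheta)=n\int B(ny+\vartheta)G'(y)\,dy$$
is $1$-periodic with mean zero, and $|P_n|\le CM$. By (20), its first Fourier coefficient has modulus at least $cM$. Hence
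$$\max P_n\ge cM,\qquad\min P_n\le-cM.\tag{22}$$

*Step 2: tilted equilibria.* Let $|\tau|\le M^{3/2}$, and let $x$ be an equilibrium for the density proportional to $fe^{\tau\varphi/n}$. It is regular by Lemma 2. Relative to $f$, it has
$$\pi_i=-\frac{\gamma\tau}n(y_{i+1}-y_i)(1+O(e_i)).$$
With $Z(y)=n\int_0^yB(\Theta)G'$, equation (5) becomes
$$\log\Theta'=\mathrm{const}+(Z+\gamma\tau y)/n+O(e).\tag{23}$$

Let $R=\|\partial_z\theta\|_{L^2(-1,1)}$. Expand $B$ and use (21) with $\xi=jn\delta$. With norms taken in the variable $z$, we get
$$\Big|n\int\chi B(\Theta)G'\,dy\Big|\le CM(1+R)\|\chi\|_{H^1(-1,1)}.$$
By duality, $|Z(1)|+\|Z\|_{L^2(-1,1)}\le CM(1+R)$, where $Z(1)$ is the value at $y=1$. Then (6) gives $R\le C\delta(M(1+R)+M^{3/2})$, so $R\le CM^{-3/2}$.

Put $k=\lfloor n/2\rfloor$ and $\vartheta(x)=k-n\varphi(x_k)=\theta(y_k)$. Since $\theta=O(M^{3/2})$, we have $|y_k-\frac12|<\delta$. Applying (21) to $\chi=e^{2\pi\mathrm ij\theta}-e^{2\pi\mathrm ij\vartheta}$ gives
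$$Z(1)=P_n(\vartheta)+O(MR)=P_n(\vartheta)+O(1).$$

For $|y-\frac12|>\delta$, (23) reads $\theta'=a+Z+\gamma\tau y+O(ne)$, with a constant $a=O(M^{3/2})$. Here $Z=0$ on the left interval and $Z=Z(1)$ on the right one. Integrating over these two intervals gives
$$\vartheta=\frac a2+\frac{\gamma\tau}8+O(1),\qquad-\vartheta=\frac{a+Z(1)}2+\frac{3\gamma\tau}8+O(1).$$
Consequently,
$$\gamma\tau=-8\vartheta-2P_n(\vartheta)+O(1).\tag{24}$$

*Step 3: two traps.* Let $V^\tau$ now denote the field of this tilted density. Given $\vartheta_0\in[0,2]$, apply Brouwer's theorem on $\bar F_n\times[-M^{3/2},M^{3/2}]$ to
$$(x,\tau)\mapsto\big(x+\tfrac12V^\tau(x),\ \tau+\vartheta(x)-\vartheta_0\big),$$
with the second coordinate projected onto its interval. By (24), a fixed point cannot have $|\tau|=M^{3/2}$. So there is a tilted equilibrium with $\vartheta(x)=\vartheta_0$.

Apply this at a maximum point of $P_n$ in $[0,1)$ and at a minimum point in $[1,2)$. Call the results $(x^1,\tau_1)$ and $(x^2,\tau_2)$. For large $M$, (22) and (24) give $\tau_1<0<\tau_2$. Comparing barycenters, we get $V_i(x^1)>0>V_i(x^2)$ for every $i$. On the other hand, $\vartheta(x^1)<\vartheta(x^2)$ means that $x_k^1>x_k^2$.

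The sets $\{x\ge x^1\}$ and $\{x\le x^2\}$ are therefore disjoint. The flow maps each of them into its interior relative to $\bar F_n$. So each contains an equilibrium, and an attractor that attracts the whole set. Lemmas 1 and 2 complete the proof. ∎

## 4. Concluding remarks

In Theorems 3 and 4, $\|G'\|_\infty$ can be made as small as we wish. Both examples can thus be taken arbitrarily close in $C^1$ to the uniform density.

Several questions remain. We do not know whether the factor $\log N$ in Theorem 2 is needed. For $\alpha<1/2$, Theorem 3 gives $\exp(cn^{1/2-\alpha})$ stable equilibria on a set of sizes of positive upper density, and we have not obtained this number at every large size. Finally, Lemma 2 uses the finite range of $\sigma$, so untruncated Gaussian and exponential neighborhood functions are not covered.
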